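# The Cost of Shuffling in the Labeled Coupon Collector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Labeled Coupon Collector Problem (LCCP), an unknown bijection between $n$ coupons and $n$ labels is deduced from samples, each consisting of $k$ coupons and the unordered set of their labels. We ask what happens when the label sets are shuffled, so that the collector does not know which one belongs to which sample. We prove that, for all $3\le k\le n-3$, shuffling raises the minimum number of samples by at most one. For $3\le k\le n/2$, we decide whether the extra sample is needed for all but $(\log N)^{O(1)}$ of the pairs $(n,k)$ with $n\le N$. The decided pairs include all those with $n$ large and $k\le n/(\log n)^C$, where $C$ is an absolute constant. The same results hold for the fewest edges in an asymmetric $k$-uniform hypergraph on $n$ vertices and, when $n>2k$, for the cost of 2-distinguishing the Kneser graph $K(n,k)$.

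## 1. Introduction

The classical coupon collector only needs to see each of $n$ coupons. In the Labeled Coupon Collector Problem (LCCP) of Tan, Bar-Lev, Gabrys, Yakhini, and Siegel [1], each coupon also has a hidden label that must be identified. A package contains $k$ coupons and their $k$ labels, with no indication of how they match. When the label set is known, the collector succeeds exactly when the packages form a separating system in the sense of Rényi [2] and Katona [3]. The minimum number $a(n,k)$ of packages is characterized in [1, 3]. It is also the base size of the symmetric group acting on $k$-sets [4, 5].

These deductions rely on knowing which labels came with which coupons. Suppose instead that the labels of each package are mailed separately in an unmarked envelope, and that the envelopes arrive in arbitrary order. We call this the *shuffled LCCP* and denote its minimum number of samples by $u(n,k)$. In the traffic analysis interpretation of [1], it describes an observer who records the input and output batches of a threshold mix but cannot align the two records.

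**Example 1.1.** Let $n=7$ and $k=3$, with labels $A,\dots,G$. The samples $123,145,246$, with label sets $ABC,ADE,BDF$, solve the LCCP. After shuffling, all six ways of assigning these label sets to the samples are consistent, and they give six different labelings.

The four samples $136,256,345,456$ do solve the shuffled problem. Their coupons occur with frequencies $(1,2,3)$, $(1,3,3)$, $(2,2,3)$, and $(2,3,3)$. These patterns are distinct and can be read from the envelopes, so the shuffle can be undone.

We will see that the collector succeeds exactly when the samples form an asymmetric hypergraph. Quintas [6] found the fewest edges of an asymmetric graph on $n$ vertices. Ellingham and Schroeder [7] found the fewest edges of an asymmetric $k$-uniform hypergraph when the number of vertices is free, and Goff [8] studied a variant with two edge sizes. Infinite families of sparse asymmetric hypergraphs appear in [9].

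With $n>2k$ prescribed, the fewest edges is the cost of 2-distinguishing the Kneser graph $K(n,k)$, that is, the least size of a vertex set preserved by no nontrivial automorphism. Boutin [10] showed that this cost is $m+1$ for $K(2^m-1,2^{m-1}-1)$. We know of no earlier determination for general $n$ and $k\ge3$.

We prove that $u(n,k)\le a(n,k)+1$ for all $3\le k\le n-3$ (Theorem 3.5). In contrast, for $k=2$ the loss is linear in $n$. We then give five explicit arithmetic conditions that force the extra sample. For $3\le k\le n/2$, these are the only obstructions, apart from polylogarithmically many pairs that we leave undecided (Theorem 4.6 and Corollary 4.7).

Section 2 defines the problem and restates it in terms of set families. Section 3 proves the general bound, Section 4 treats the exact value, and Section 5 concludes. Two probabilistic constructions are proved in the Appendix.

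## 2. Preliminaries

### 2.1 Problem Statement and Notations

Let $f:[n]\to L$ be an unknown bijection. The collector is given $k$-subsets $S_1,\dots,S_m$ of $[n]$, possibly with repetitions, and the *multiset* $\{f(S_1),\dots,f(S_m)\}$. We assume that $L$ is known, which is the Type-I setting of [1]. Unknown $L$ is treated in Remark 4.11.

**Problem [Shuffled $(n,k)$-LCCP].** Find the least number $u(n,k)$ of samples that can determine $f$.

Logarithms have base 2, $x_+=\max(x,0)$, and $\mathrm{Vol}(r,m)=\sum_{i\le r}\binom mi$.

### 2.2 Connection to Asymmetric Hypergraphs

A bijection $g$ agrees with the observations exactly when $g^{-1}f$ preserves the multiset of samples. Hence $f$ is determined if and only if no nontrivial permutation of $[n]$ preserves this multiset. As in [1, 3], we represent each coupon by its *index set*, the set of indices of the samples containing it.

**Definition 2.1.** Let $\mathcal F$ be a family of distinct subsets of $[m]$. We call the elements of $[m]$ *points*.

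- The *degree* of a point is the number of members containing it, and the *weight* of $\mathcal F$ is $w(\mathcal F)=\sum_{X\in\mathcal F}|X|$.
- $\mathcal F$ is *almost regular* if any two degrees differ by at most one.
- $\mathcal F$ is an *$(m,n,k)$-family* if it has $n$ members and every degree is $k$.
- $\mathcal F$ is *rigid* if no nontrivial permutation of $[m]$ preserves it.

Thus $a(n,k)$ is the least $m$ for which an $(m,n,k)$-family exists.

**Lemma 2.2.**

(a) If a rigid $(m,n,k)$-family exists, then some $m$ distinct samples determine $f$.

(b) We have $u(n,k)\ge a(n,k)$, with equality if and only if a rigid $(a(n,k),n,k)$-family exists.

*Proof.* (a) Take the members as coupons, and let $S_i$ consist of the members containing $i$. The samples are distinct, since no transposition preserves the family. If a permutation $\pi$ of the coupons sends each $S_i$ to $S_{\sigma(i)}$, then $\pi(X)=\sigma(X)$ for every member $X$. So $\sigma$ preserves the family, and both permutations are trivial.

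(b) Two coupons with the same index set can be exchanged, which gives the inequality. Suppose that $a(n,k)$ samples determine $f$. They are distinct, since a repeated sample could be dropped from the separating system. If $\sigma$ preserves the family of index sets, it induces a permutation of the coupons sending each $S_i$ to $S_{\sigma(i)}$. That permutation is trivial, and hence so is $\sigma$. The converse is (a). ∎

All our upper bounds come from part (a). The results below therefore also hold when repeated samples are forbidden, as they are for hypergraphs and Kneser graphs.

### 2.3 Balancing the Degrees

The next lemma combines a standard shifting argument with the observation that adding sets of new sizes preserves rigidity (compare [11, Lemma 5]).

**Lemma 2.3.**

(a) For fixed $q$ and $\ell$, the weights of the families of $q$ subsets of $[m]$, all of size at least $\ell$, form an interval of integers.

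(b) Let $\mathcal G$ be almost regular, let $\mathcal H$ use only sizes that do not occur in $\mathcal G$, and let $w(\mathcal G)+w(\mathcal H)=mk$. Then $\mathcal G$ extends to a family with all degrees $k$ and the same number of members of each size as $\mathcal G\cup\mathcal H$. This family is rigid if $\mathcal G$ is.

*Proof.* (a) Unless the weight is maximal, some member can be replaced by an unused set that is one element larger.

(b) Suppose $\deg_{\mathcal H}v\ge\deg_{\mathcal H}v'+2$. More members contain $v$ without $v'$ than $v'$ without $v$, so in one of them we can replace $v$ by $v'$ without creating a repetition. This lowers the sum of the squared degrees. Repeating the step makes $\mathcal H$ almost regular.

Since the total weight is $mk$, we can relabel $\mathcal H$ so that its smaller degrees fall on the points where $\mathcal G$ has its larger degrees, making every sum equal to $k$. A permutation preserving the union preserves sizes, and hence preserves $\mathcal G$. ∎

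For $n\le2^m$, the least weight of $n$ subsets of $[m]$ is

$$W_m(n)=\sum_{i=0}^m\bigl(n-\mathrm{Vol}(i,m)\bigr)_+ .\tag{1}$$

Put $W_m(n)=\infty$ for $n>2^m$. The greatest weight is at least $mn/2$. So Lemma 2.3 with $\mathcal G$ empty recovers the criterion of [1, 3]: for $n\ge2k$, an $(m,n,k)$-family exists if and only if $W_m(n)\le mk$.

**Unless stated otherwise, from now on $n\ge 2k\ge6$ and $m=a(n,k)$.** Thus

$$W_m(n)\le mk,\qquad W_{m-1}(n)>(m-1)k.\tag{2}$$

In particular $m\ge3$ and $2m\le n\le2^m$. The lower bound on $n$ is clear for $m=3$, and otherwise follows from $W_{m-1}(2m-1)=3(m-1)$.

## 3. The Minimum to Within One Sample

In this section we put $M=m+1$ and construct a rigid $(M,n,k)$-family.

### 3.1 Fundamental Constructions

**Definition 3.1.** Let $M\ge5$ and $x\in\{1,3,4,\dots,m\}$. The family $\mathcal P_x$ on $[M]$ consists of $\varnothing$, the pairs $\{i,i+1\}$ for $i\in[m]$, and $x$ singletons. These are $\{1\}$ if $x=1$, and $\{1\},\dots,\{x-1\},\{M\}$ otherwise. The family $\overline{\mathcal P}_x$ consists of $\varnothing$ and all singletons and pairs not in $\mathcal P_x$.

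The marked path $\mathcal P_1$ appears in [11, Lemma 7]. Both families are almost regular. They are rigid because the singletons rule out the reflection of the path. Moreover,

$$|\mathcal P_x|=m+1+x,\quad w(\mathcal P_x)=2m+x,\quad |\overline{\mathcal P}_x|=\mathrm{Vol}(2,m)+1-x,\quad w(\overline{\mathcal P}_x)=m^2+1-x.$$

A *completion* of either family is obtained by adding sets of size at least 3 until there are $n$ members. By Lemma 2.3, it suffices to find a completion of weight $Mk$.

**Lemma 3.2.** If $m\ge4$, $k\ge m(m-3)/2$, and $n\ge2m+4$, then a rigid $(M,n,k)$-family exists.

*Proof.* Let $J_x$ be the interval of weights of completions of $\mathcal P_x$.

Take $n$ subsets of $[m]$ of least total weight. Replace $\varnothing$, the singletons, and $m$ of the pairs by $\mathcal P_m$, which leaves the size and weight of the family unchanged. Add the point $M$ to each of the other pairs, of which there are at most $m(m-3)/2\le k$. This shows that $\min J_m\le mk+k=Mk$.

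If $n\ge2|\mathcal P_x|$, we can complete $\mathcal P_x$ by the complements of its members and further sets of size at least $M/2$. There are enough such sets, because $n\le 2^m$. Hence $\max J_x\ge Mn/2\ge Mk$. This always applies to $x=1$. If $n\ge4m+2$, it applies to $x=m$, and we are done.

Let $n\le4m+1$. For each $x$, the number of added sets lies between 3 and $\binom M3$ (for $m=4$, use $n\le16$). So $J_x$ starts at $3n-m-3-2x$. It contains at least four integers, since two triples can be replaced by a 4-set and a 5-set. Successive values of $x$ differ by at most 2, so $\bigcup_xJ_x$ is an interval. It therefore contains $Mk$. ∎

**Lemma 3.3.** If $m\le k<m(m-3)/2$ and $(n,k)\ne(18,6)$, then a rigid $(M,n,k)$-family exists.

*Proof.* Here $m\ge6$. Put $j=k-m$ and $t=n-\mathrm{Vol}(2,m)$. By (1), $W_m(n)\ge m^2+3t$, so $3t\le mj$. Also,

$$3(t+m)>(m-1)(j+1).\tag{3}$$

Indeed, $n=\mathrm{Vol}(2,m-1)+t+m$. If (3) failed, then $t+m\le\binom{m-1}3$, and so $W_{m-1}(n)\le(m-1)^2+3(t+m)_+\le(m-1)k$, contrary to (2).

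To complete $\overline{\mathcal P}_x$ we need $q=t+x-1$ sets of total weight $w=Mj+m-1+x$. Choose the largest $x\le m$ with $w\ge3q$. Since $3t\le mj$, we have $x\ge3$. Since $3q\le w<M(j+2)\le3\binom M3$, there are enough triples to supply all $q$ sets.

If $x<m$, then $w-3q\in\{0,1\}$ and $q>0$, so triples and at most one 4-set suffice.

If $x=m$, then (3) reads $3(q+1)>(m-1)(j+1)$, and we must show that the $q$ largest sets weigh at least $w=Mj+2m-1$. When $q\ge2j+2$, they weigh at least $M+m+jM>w$. This covers every $m\ge7$. The only other possibility is $m=6$, $j\le2$, and $q=2j+1$. The largest sets then weigh $12j+7$, which is at least $w=7j+11$ unless $j=0$. That case is $(18,6)$. ∎

**Lemma 3.4.** If $m\ge5$, $k\le m-1$, and $(n,k)\neq(10,3)$, then a rigid $(M,n,k)$-family exists.

*Proof.* By (1) and (2), $(m-1)(k+1)/2<n-1\le m(k+1)/2$. Hence $y=4+\lfloor m(k+1)/2\rfloor-n$ satisfies

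$$3\le y\le2+\lceil(k+1)/2\rceil\le m.$$

Take $\mathbb Z_M$ as the point set. Our family consists of $\varnothing$, a $y$-set $Y$, the singletons outside $Y$, and a family $\mathcal G$ with $1+\lfloor m(k-1)/2\rfloor$ members and all degrees $k-1$. This gives $n$ members and degree $k$.

For $k=3$, let $\mathcal G$ be the $M$-cycle, and let $Y$ be $\{0,1,3\}$ or $\{0,1,2,4\}$. We have $M\ge6$ in the first case, and $M\ge7$ in the second because $(10,3)$ is excluded. No nontrivial rotation or reflection preserves $Y$.

For $k\ge4$, let $d=k-1$ and $D=\{0,\dots,d-1\}\subset\mathbb Z_M$. Let $\mathcal G$ consist of the pairs $\{i,i'\}$ with $i\ne i'$ and $i+i'\in D$, together with the set $X=\{i:2i\in D\}$. Every degree is $d$. We have $|X|=d+1$ if $M$ is even and $d$ is odd, and $|X|=d$ otherwise. So $|X|\ge3$, and there are $(Md-|X|)/2=\lfloor md/2\rfloor$ pairs.

Let $Y=\{b,\dots,b+y-1\}$ and $c=2b+y-1$. As $M\ge5$, we can choose $b\in\{0,1\}$ with $2c\not\equiv d-1\pmod M$. The only nontrivial dihedral symmetry of $Y$ is $i\mapsto c-i$. On the other hand, $X$ is preserved by the half-turn when $M$ is even, and by $i\mapsto c'-i$ with $2c'\equiv d-1$ when $M$ is odd. Hence $X\ne Y$.

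Let $\sigma$ preserve the family. It preserves $Y$, which is determined by the singletons, and $X$, which is determined by the degrees in the pairs. Thus it preserves the relation $i+i'\in D$, and so it permutes the arcs $D-i$. Since $2\le d\le M-2$, two points are consecutive exactly when they lie in $d-1$ common arcs. Therefore $\sigma$ is dihedral. The reflection $i\mapsto c-i$ does not preserve the relation, because $2c-D\neq D$. So $\sigma$ is trivial. ∎

### 3.2 The General Bound

**Theorem 3.5.** For all $3\le k\le n-3$,

$$a(n,k)\le u(n,k)\le a(n,k)+1.$$

*Proof.* Complementing the samples shows that both quantities are unchanged when $k$ is replaced by $n-k$. So assume $n\ge2k$. By Lemma 2.2, we need a rigid $(M,n,k)$-family.

If $m=3$, then $(n,k)$ is $(6,3)$, $(7,3)$, or $(8,4)$. Omitting the inner braces, we take respectively

$$\{1,2,13,34,124,234\},\quad\{\varnothing,1,2,13,34,124,234\},\quad\{\varnothing,1,12,23,34,124,134,234\}.$$

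In each case the singletons and pairs already force rigidity.

If $m\ge4$, the three lemmas leave only $(10,3)$, $(18,6)$, and the pairs with $k\ge m(m-3)/2$ and $n\le2m+3$. The last kind has $m\le5$, since $n\ge2k$. For $m=5$, the values $W_4(12)=19$ and $W_4(13)=22$ leave only $(13,5)$. For $m=4$, we have $8\le n\le11$ and $2n-6\le4k$. The table gives a completion of $\mathcal P_x$ of weight $Mk$ in every remaining case.

| $(n,k)$ | $M$ | $x$ | Sizes of the added sets |
|---|---|---|---|
| $(8,3)$ | 5 | 1 | 3, 3 |
| $(9,3)$ | 5 | 3 | 4 |
| $(9,4)$ | 5 | 1 | 3, 4, 4 |
| $(10,4)$ | 5 | 3 | 4, 5 |
| $(11,4)$ | 5 | 3 | 3, 3, 3 |
| $(10,5)$ | 5 | 1 | 4, 4, 4, 4 |
| $(11,5)$ | 5 | 1 | 3, 3, 3, 3, 4 |
| $(10,3)$ | 6 | 3 | 5 |
| $(13,5)$ | 6 | 3 | 4, 4, 4, 5 |
| $(18,6)$ | 7 | 6 | 4, 5, 5, 5, 5 |

This completes the proof. ∎

**Remark 3.6.** The theorem fails for $k=2$. The tree components of an asymmetric multigraph are pairwise nonisomorphic, so there are $o(n)$ of them and $u(n,2)\ge n-o(n)$, as in [6]. However, $a(n,2)=\lceil(2n-2)/3\rceil$ by [1].

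## 4. The Exact Minimum

It remains to decide whether a rigid $(m,n,k)$-family exists. The main obstacle is that $n$ and $k$ may force the family to be very close to a Hamming ball, which every permutation preserves.

### 4.1 Obstructions

Let $\mathcal B_\rho$ be the family of subsets of $[m]$ of size at most $\rho$. For $1\le\rho\le m$, put

$$t=n-\mathrm{Vol}(\rho,m),\qquad j=k-\mathrm{Vol}(\rho-1,m-1),\qquad \alpha=mj-\rho t,\qquad\beta=mj-(\rho+1)t.\tag{4}$$

Thus $t$ and $j$ compare $n$ and $k$ with the size and degree of $\mathcal B_\rho$. Since $\alpha-\beta=t$ and $(\rho+1)\alpha-\rho\beta=mj$, adding $\alpha$ sets of size $\rho+1$ to the ball and removing $\beta$ sets of size $\rho$ gives $n$ members of total weight $mk$. We call such a family *standard*.

**Definition 4.1.** The pair $(n,k)$ is *obstructed* if one of the following holds for some $\rho$:

- **(O1)** $j=0$ and $\rho\beta<m-1$;
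- **(O2)** $j=1$ and $\alpha+\rho\beta<m$;
- **(O3)** $j=-1$ and $\beta+(\rho+1)\alpha<m$;
- **(O4)** $j=-1$, $\rho=2$, and $6\alpha<m$;
- **(O5)** $(\rho,j,\beta)=(1,2,0)$ or $(\rho,j,\alpha)=(2,-2,0)$.

**Lemma 4.2.** If $(n,k)$ is obstructed, then $u(n,k)=m+1$.

*Proof.* By Theorem 3.5 and Lemma 2.2, it suffices to show that a rigid $(m,n,k)$-family $\mathcal F$ rules out all five conditions. Put $\mathcal A=\mathcal F\setminus\mathcal B_\rho$ and $\mathcal R=\mathcal B_\rho\setminus\mathcal F$. No nontrivial permutation preserves both, and $\deg_{\mathcal A}v-\deg_{\mathcal R}v=j$ for every point $v$. From $|\mathcal A|-|\mathcal R|=t$ and

$$mj=w(\mathcal A)-w(\mathcal R)\ge(\rho+1)|\mathcal A|-\rho|\mathcal R|,$$

we obtain

$$|\mathcal A|\le\alpha,\qquad|\mathcal R|\le\beta,\qquad w(\mathcal R)\le\rho\beta,\qquad w(\mathcal A)\le(\rho+1)\alpha.$$

If $j=0$, at most one point has $\mathcal R$-degree zero, since two such points could be exchanged. Hence $m-1\le\rho\beta$.

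If $j=1$, a point of $\mathcal R$-degree zero lies in exactly one member of $\mathcal A$, and no member contains two such points. Hence $m\le\alpha+\rho\beta$. Exchanging the roles of $\mathcal A$ and $\mathcal R$ rules out (O3).

If $j=-1$ and $\rho=2$, call a point of $\mathcal A$-degree zero a leaf. It lies in exactly one member of $\mathcal R$. Two leaves could be exchanged if both were singletons, if they formed a pair, or if they were paired with the same point. Let $\delta=1$ if $\mathcal R$ contains a singleton, and $\delta=0$ otherwise. Then the leaves outnumber the other points by at most $\delta$, and there are at most $w(\mathcal A)\le3\alpha-\delta$ other points. Hence $m\le6\alpha$.

Under (O5), one of $\mathcal A,\mathcal R$ is empty and the other is a 2-regular graph, which has a nontrivial automorphism. ∎

### 4.2 Constructions

Put $T=2m\lceil24\log m\rceil$. In the next two propositions, $m$ is any sufficiently large integer.

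**Proposition 4.3.** If $2\le r\le m-2$ and $T\le q\le\binom mr-T$, then there is a rigid, almost regular family of $q$ subsets of $[m]$ of size $r$.

**Proposition 4.4.** Consider at most $m$ points and one or two classes of blocks. Prescribe the size of each block and the degree of each point in each class. Suppose that:

1. in each class, the sizes and the degrees have the same sum, which is at least $m/2$;
2. all block sizes and all total point degrees lie between $2$ and $m^{1/1000}$;
3. each point of total degree 2 has positive degree in a class whose blocks all have size at least 3.

Then the prescription is realized by distinct sets such that no nontrivial permutation of the points preserves every class.

Both proofs are in the Appendix.

**Lemma 4.5.** Let $m$ be sufficiently large, and let $(n,k)$ be unobstructed. Suppose that for some $\rho\le m^{1/2000}$ a standard family exists and $\alpha,\beta<T$. Then a rigid $(m,n,k)$-family exists.

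*Proof.* Write $\mathcal A$ and $\mathcal R$ for the added and removed sets of a standard family. All sizes and degrees prescribed below are $O(\rho\log m)$, so they satisfy the upper bound in Proposition 4.4. Note that $\rho=1$ forces $j=k-1\ge2$.

**Case 1 ($|j|\ge2$ and $(\rho,j)\ne(1,2),(2,-2)$).** If $j\ge2$, prescribe almost equal degrees for $\mathcal A$. They are at least $j$, and either $j\ge3$ or $\rho+1\ge3$. Proposition 4.4 gives a rigid, almost regular $\mathcal A$, and Lemma 2.3(b) balances the rest of the standard family. If $j\le-2$, choose $\mathcal R$ in the same way, and apply Lemma 2.3(b) to the $\rho$-sets outside $\mathcal R$.

**Case 2 ($\rho=1$, $j=2$).** Here $k=3$. Since $\beta>0$ and $n\ge2m$, we have $n=2m$. Take a tree on $[m]$ made of three paths of different positive lengths starting at a point $v$. Its edges, the set of its three leaves, all singletons except $\{v\}$, and $\varnothing$ form a rigid $(m,2m,3)$-family.

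**Case 3 ($\rho=2$, $j=-2$).** Here $\alpha$ is even and positive, and $2\beta=2m+h$ with $h=3\alpha\ge6$. As in Case 1, we need a rigid, almost regular graph with $m$ vertices and $\beta$ edges. If $h\ge m$, Proposition 4.4 applies.

If $h<m$, subdivide a simple cubic graph on $h$ vertices, using $m-h$ new vertices. When $h$ exceeds an absolute constant, Proposition 4.4 with $h$ in place of $m$ provides a rigid cubic graph, and every subdivision of it is rigid. For bounded $h$, take any cubic graph and give its edges pairwise different numbers of new vertices. This is possible because $m$ is large.

**Case 4 ($|j|\le1$).** Here $\rho\ge2$. Prescribe almost equal $\mathcal R$-degrees with sum $\rho\beta$, and add $j$ to obtain the $\mathcal A$-degrees. The latter are nonnegative, being almost equal with sum $(\rho+1)\alpha$. Any realization gives an $(m,n,k)$-family. We first set aside the points of total degree at most one, which we call *pendant*.

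- If $j=0$, then $\rho\beta\ge m-1$. So at most one point is pendant, and it is isolated.
- If $j=1$, there are $(m-\rho\beta)_+\le\alpha$ pendant points. Assign them to different blocks of $\mathcal A$, and reduce the sizes of those blocks by one. The inequalities $m\le\alpha+\rho\beta$ and $3\alpha\le m+\rho\beta$ give $\rho\beta\ge m/2$.
- If $j=-1$ and $\rho\ge3$, do the same with the two classes exchanged. The failure of (O3) provides enough blocks and gives $(\rho+1)\alpha\ge m/2$.
- If $j=-1$ and $\rho=2$, then $3\alpha\ge m/2$, so at most $m/2$ points are pendant. Join them to different nonpendant points by pairs of $\mathcal R$, and remove these pairs from the prescription.

In each case both remaining classes have total at least $m/2$, and all remaining sizes and total degrees are at least 2. Points of total degree 2 occur only in the first and last cases. There they have positive $\mathcal A$-degree, and all blocks of $\mathcal A$ have size $\rho+1\ge3$.

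Apply Proposition 4.4 and restore the pendant points. A permutation preserving the resulting family preserves $\mathcal A$, $\mathcal R$, and the set of pendant points. It therefore preserves the reduced system and fixes every nonpendant point. It also fixes the pendant points, since no two have the same attachment. ∎

### 4.3 Characterization

**Theorem 4.6.** There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $3\le k\le n/2$, and $m=a(n,k)$. Suppose that

(i) $m\ge(\log n)^C$, or

(ii) no $\rho$ in (4) has both $|t|\le m^3$ and $|j|\le m^3$.

Then $u(n,k)=m+1$ if $(n,k)$ is obstructed, and $u(n,k)=m$ otherwise.

*Proof.* We take $C=2001$. Since $m\ge\log n$, we may assume that $m$ is large. By Lemma 4.2, it remains to construct a rigid $(m,n,k)$-family when $(n,k)$ is unobstructed. Define $r\ge2$ and the slack $s\ge0$ by

$$\mathrm{Vol}(r-1,m)<n\le\mathrm{Vol}(r,m),\qquad s=mk-W_m(n).$$

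If $r\ge m-3$, then $2^m-m^3\le n\le2^m$. Moreover, $mk\ge W_m(n)\ge m2^{m-1}-m^4$, so $2^{m-1}-m^3\le k\le2^{m-1}$. Then (i) fails, and (ii) fails at $\rho=m$. Hence $r\le m-4$.

**Case 1 ($n\ge m^2+m$ and $s\ge rm$).** Use the family $\overline{\mathcal P}_1$ on $m$ points instead of $M$. It is $\mathcal B_2$ with $m$ sets removed. In a family of weight $W_m(n)$, replace these $m$ sets by sets of size $r+1$. This gives a completion of weight at most $W_m(n)+rm\le mk$.

For a heavy completion, add the complements of the members of $\overline{\mathcal P}_1$, and then the largest unused sets of size at least 3. The unused sets comprise all sets of sizes $3,\dots,m-3$ and some larger ones, so their average size is at least $m/2$. This completion therefore has weight at least $mn/2\ge mk$. Lemma 2.3 finishes the case.

**Case 2 ($n<m^2+m$ or $s<rm$).** We claim that $s\le3rm$. This needs proof only when $n<m^2+m$. In that range $n\le\mathrm{Vol}(3,m-1)$, so (1) and (2) give

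$$k<\frac{3n}{m-1}<4m,\qquad s<k+W_{m-1}(n)-W_m(n)\le k+m+1\le 6m.$$

Choose $\rho\in\{r-1,r\}$ with $|t|\le\frac12\binom mr$. Then $(\alpha,\beta)=(s+|t|,s)$ if $\rho=r-1$, and $(\alpha,\beta)=(s,s+|t|)$ if $\rho=r$. For large $m$,

$$s+|t|\le3rm+\tfrac12\tbinom mr\le\tbinom mr-T.$$

The other size involved, $r-1$ or $r+1$, must offer at least $s$ sets. This follows from $s\le3rm$ unless $\rho=1$. If $\rho=1$, then $n\le\mathrm{Vol}(2,m-1)$, so $W_{m-1}(n)\le(m-1)^2$ and $W_{m-1}(n)-W_m(n)\le1$. By (2), $s\le k<m$. Hence a standard family exists in all cases.

If $s+|t|\ge T$, the number of $r$-sets in the standard family lies between $T$ and $\binom mr-T$. Choose them by Proposition 4.3 and apply Lemma 2.3(b).

Otherwise $\alpha,\beta<T$, so $|t|,|j|\le T\le m^3$, and (i) must hold. Since $n>2^{r-1}$, we get $\rho\le1+\log n\le m^{1/2000}$. Lemma 4.5 now applies. ∎

**Corollary 4.7.** Theorem 4.6 determines $u(n,k)$ whenever $n\ge n_0$ and $3\le k\le n/(\log n)^C$. Among all pairs with $6\le2k\le n\le N$, it leaves at most $(\log N)^{O(1)}$ undecided.

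*Proof.* We have $mk\ge W_m(n)\ge2n-2-m\ge n$, so the stated range implies (i). An undecided pair with $n\geq n_0$ is determined by a tuple $(m,\rho,t,j)$ with $\rho\le m<(\log N)^C$ and $|t|,|j|\le m^3$. ∎

**Corollary 4.8.** For all $n$ above an absolute constant, $u(n,3)=\lceil n/2\rceil$, and

$$u(n,k)=\left\lceil\frac{2n-2}{k+1}\right\rceil\qquad\text{whenever }k\ge4\text{ and }n\ge\binom{k+2}2+2.$$

*Proof.* In both cases (1) and (2) give $m=\lceil(2n-2)/(k+1)\rceil\ge k+3$. Hence $m\ge\sqrt n$, and (i) holds. We have $j=k-1$ for $\rho=1$, and $j\le k-m\le-3$ for $\rho\ge2$. So the only possible obstruction is (O5), with $k=3$ and $n=2m+1$. ∎

**Example 4.9.** For every $k\ge3$, the value $n=\binom{k+1}2+1$ has $m=k$ and satisfies (O1) at $\rho=2$. Thus the upper bound in Theorem 3.5 is attained for every $k\ge3$. The value $n=\binom{k+2}2+1$ satisfies (O5), so the quadratic threshold in Corollary 4.8 is sharp. Boutin's pairs $(2^m-1,2^{m-1}-1)$ are the instances of (O1) with $\rho=m-1$ and $t=0$.

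**Remark 4.10.** Hypotheses (i) and (ii) cannot simply be omitted. For large even $m$, define $n$ and $k$ by $\rho=m/2-1$, $j=2$, and $t=4$. Then $W_m(n)=mk$, so $a(n,k)=m$, and the pair is unobstructed. But $\alpha=4$ and $\beta=0$, so every $(m,n,k)$-family is the ball with four sets added. For $m>16$, some two points lie in the same added sets and can be exchanged. Hence $u(n,k)=m+1$.

**Remark 4.11.** When $L$ is unknown (Type II), the samples must also cover $[n]$. Adding an uncovered coupon shows that the resulting minimum satisfies $u_{\mathrm{II}}(n,k)\ge u(n+1,k)$. Conversely, every rigid family of degree $k$ constructed above contains $\varnothing$, except the one for $(6,3)$, and deleting $\varnothing$ gives a covering system. So for $k\ge3$ and $n\ge\max(2k-1,6)$,

$$a(n+1,k)\le u_{\mathrm{II}}(n,k)\le a(n+1,k)+1.$$

The left side is the unshuffled Type-II minimum by [1]. Moreover, $u_{\mathrm{II}}(n,k)=u(n+1,k)$ whenever Theorem 4.6 applies to $(n+1,k)$.

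## 5. Conclusion

For $3\le k\le n-3$, hiding which label set belongs to which sample raises the minimum by at most one. Outside a polylogarithmic set of pairs, the five conditions of Definition 4.1 decide whether it rises at all for $k\le n/2$, and complementation covers larger $k$.

We have not optimized $C$, and the value of $n_0$ given by our proof is very large. The pairs with $n\ge n_0$ that remain undecided lie close to Hamming balls, where Remark 4.10 shows that further obstructions occur. Classifying them remains open. It would also be interesting to measure the effect of shuffling on partial recovery and on the expected number of random samples.

## Appendix

For regular graphs, asymmetry is known at all degrees from 3 to $m-4$ [12]. We need blocks of other sizes, and degrees that may differ. The first proof below adds random choices to the cyclic construction of almost regular families used in [1]. The second combines the switching arguments of [13, 14] with a count of automorphisms in the spirit of [15].

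### A. Proof of Proposition 4.3

By complementing the members, we may assume $r\le m/2$. Take $\mathbb Z_m$ as the point set and put $\lambda=\lceil24\log m\rceil$, so that $T=2\lambda m$. Let $K=\{2-r,\dots,-1\}$, which is empty for $r=2$. For $\ell\in[\lambda]$, consider the two options

$$\bigl\{K\cup\{0,2\ell\},\ K\cup\{2\ell+1,5\lambda\}\bigr\}\quad\text{and}\quad\bigl\{K\cup\{0,2\ell+1\},\ K\cup\{2\ell,5\lambda\}\bigr\}.$$

They have the same degrees and the same union $U_\ell=K\cup\{0,2\ell,2\ell+1,5\lambda\}$. We call each of the $m$ rotations of this pair of options a *trade*.

The $\lambda m$ trades involve $4\lambda m=2T$ distinct sets, none of which is an arc. Indeed, each displayed set has a unique longest cyclic gap, namely the one containing the complement of $[2-r,5\lambda]$. So its $m$ rotations are distinct, and two displayed sets lie in the same orbit only if they are translates as sets of integers. For $r\ge3$ this is impossible because they have the same least element. For $r=2$ it is impossible because their differences $2\ell$, $2\ell+1$, $5\lambda-2\ell-1$, $5\lambda-2\ell$ are all distinct.

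Choose one option from each trade by an independent fair coin. The $T$ chosen sets give all points the same degree, whatever the coins show.

Choose the other $q-T$ sets deterministically. While more than $m$ are missing, add a whole rotation orbit that contains neither an arc nor a set from a trade. There are enough such orbits, since $q\le\binom mr-T$. If $x$ sets are then missing, with $0<x\le m$, add the arcs of length $r$ starting at $\lfloor im/x\rfloor$ for $0\le i<x$. These cover each point $\lfloor rx/m\rfloor$ or $\lceil rx/m\rceil$ times. The resulting family $\mathcal H$ is almost regular.

Let $\sigma$ be a permutation moving $s\ge2$ points. We claim that, for each $\ell$, it fails to preserve at least $s/6$ rotations of $U_\ell$. The set

$$P=U_\ell\setminus(U_\ell-1)=\{0,2\ell+1,5\lambda\}$$

is preserved by no nontrivial rotation. So for each moved point $v$, there is an $i$ with $v\in P+i$ and $\sigma(v)\notin P+i$. Then $\sigma$ fails to preserve $U_\ell+i$ or $U_\ell+i-1$. Each rotation arises in this way from at most six points, which proves the claim.

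Thus at least $\lambda s/6$ trades contain a set $X$ such that $\sigma(X)$ is not a subset of the union of that trade. For each of them, the event $\sigma(\mathcal H)=\mathcal H$ requires

$$X\in\mathcal H\iff\sigma(X)\in\mathcal H.$$

This is an affine equation over $\mathbb F_2$ that involves the coin of that trade and at most one other coin. A system in which at least $\lambda s/6$ variables occur, with at most two in each equation, has rank at least $\lambda s/12$. Hence $\sigma$ preserves $\mathcal H$ with probability at most $2^{-\lambda s/12}\le m^{-2s}$.

At most $m^s$ permutations move $s$ points, and $\sum_{s\ge2}m^{-s}<1$. So some outcome is rigid. ∎

### B. Proof of Proposition 4.4

We construct the bipartite incidence graph, coloring each edge by the class of its block. Let $E_c\ge m/2$ be the number of edges of color $c$. Put $\Delta=m^{1/1000}$ and $V=m\Delta$. There are at most $V$ vertices.

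**Step 1: Large girth.** Call two edges $xy$ and $x'y'$, where $x,x'$ are points, *far apart* if the distance between $\{x,y\}$ and $\{x',y'\}$ is at least 9. All but at most $4\Delta^9$ edges are far from a given edge. A *switching* replaces two such edges of the same color by $xy'$ and $x'y$. It preserves the prescription.

Suppose that the graph has girth $g$ before the switching. A new cycle contains either an old path from $\{x,y\}$ to $\{x',y'\}$, or both new edges together with old paths from $x$ to $y$ and from $x'$ to $y'$. So it has length at least $\min(10,2g)$.

Among the multigraphs realizing the prescription, take one with the largest girth $g$, and then with the fewest $g$-cycles. Here a double edge counts as a 2-cycle. If $g<10$, switching an edge of a $g$-cycle contradicts this choice. Hence the set $\Omega$ of realizations of girth at least 10 is nonempty, and it is closed under switchings. In each of these realizations the blocks are distinct sets.

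**Step 2: Edge probabilities.** Let $G$ be uniform in $\Omega$. Let $Z$ be a set of edges with $\Pr(Z\subseteq G)>0$, of which $z<E_c$ have color $c$. Let $xy\notin Z$ have color $c$, and put $\theta=\Pr(xy\in G\mid Z\subseteq G)$.

A graph containing $Z$ and $xy$ admits at least $E_c-z-4\Delta^9$ switchings of $xy$ that keep $Z$. Each resulting graph arises in at most $\Delta^2$ ways. Therefore $\theta(E_c-z-4\Delta^9)\le\Delta^2$. Since $\theta\le1$, this gives $\theta\le5\Delta^9/(E_c-z)$.

Multiply these bounds and use $E(E-1)\cdots(E-z+1)\ge(E/e)^z$. For every edge set $Z$, we obtain

$$\Pr(Z\subseteq G)\le(\kappa/V)^{|Z|},\qquad\kappa=30\Delta^{10}.\tag{5}$$

**Step 3: Moved vertices.** Let an automorphism of a graph in $\Omega$ move $s$ vertices of total degree $D$. We claim that

$$D-2s\ge D/21.\tag{6}$$

Every point of degree 2 has a neighbor of degree at least 3. So the vertices of degree 2 induce paths with at most three vertices. Each such path is the interior of a path of length at most 4 between vertices of degree at least 3. By the girth condition, this path is fixed pointwise whenever both ends are fixed.

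Let $D'$ be the total degree of the moved vertices of degree at least 3. Then at most $3D'$ vertices of degree 2 move, so $D\le7D'$. Also $D-2s\ge D'/3$, and (6) follows.

**Step 4: The union bound.** If $G$ has a nontrivial automorphism preserving the point set and each class, then it has one, $\sigma$, of prime order $p$. Define $s$ and $D$ as in Step 3. Let $Z$ be the set of edges meeting moved vertices, and let $e_i$ of them have exactly $i$ moved ends. Then $D=e_1+2e_2$, and every orbit of $\sigma$ on $Z$ has size $p$.

Fix $p,s,e_1,e_2$. The number of choices for $\sigma$ is at most $V^s/(s/p)!\le e^sV^ss^{-s/p}$.

To specify $Z$, take the least vertex, in some fixed order, of each nontrivial cycle of $\sigma$. These vertices have $D/p$ edge slots in total. For each slot, record whether the other end is fixed or moved. Name the other end if it is fixed, or if it is moved and the slot belongs to a point. This names one edge from each orbit, so there are at most $2^DV^{e_1/p}s^{e_2/p}$ choices.

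By (5), the probability that such a pair $(\sigma,Z)$ occurs is at most

$$(2e\kappa)^D\,V^{\,s+e_1/p-e_1-e_2}\,s^{(e_2-s)/p}.$$

If $e_2\le s$, the last two factors have product at most $V^{s-e_1/2-e_2}=V^{-(D-2s)/2}$. If $e_2>s$, then using $s\le V$, their product is at most $V^{(s-e_1-e_2)/2}\le V^{-(D-2s)/4}$. In both cases it is at most $V^{-D/84}$ by (6).

For each $D$ there are at most $D^3$ choices of $(p,s,e_2)$. The total probability is therefore at most

$$\sum_{D\ge1}D^3\left(60e\,m^{1/100-1/84}\right)^D,$$

which is less than 1 for large $m$. So some graph in $\Omega$ has no such automorphism. A nontrivial permutation of the points preserving every class would induce one, and the proposition follows. ∎
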